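# Adaptive Value of Information Is PSPACE-Hard to Approximate in a Fixed Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When measurements are costly, one would like to choose each of them in light of the earlier results. Krause and Guestrin (2009) gave dynamic programs for this task on chain graphical models whose variables can be observed exactly. We consider Hidden Markov Models (HMMs) in which only the noisy emissions can be bought, in any order. We construct one fixed, very large, time-homogeneous HMM with the following property. Given a cost of 1 or 2 for each of $T$ emissions and a budget $B$, it is **PSPACE**-hard to distinguish whether some conditional plan determines a target bit with certainty, or whether every plan has advantage at most $2^{-T^{1-\varepsilon}}$ over a random guess, even with budget $B+T^{1-\varepsilon}$. Here $\varepsilon\in(0,1)$ is any constant.

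If the parameters may vary over time and the costs are polynomially bounded integers, essentially the same gap holds with four hidden states. For time-varying models with observation penalties and a sum of local rewards, two hidden states suffice to make it **PSPACE**-hard to decide whether any observation is worth making. The proofs compress an arbitrary interactive proof into a game that is played in no prescribed order and refereed in one pass with constant memory.

## 1. Introduction

Deciding what to measure before acting is a basic problem of probabilistic reasoning. As a running example, consider a water utility that keeps one frozen sample per day. Contamination evolves as a hidden Markov chain, and each sample can be sent for an expensive and imperfect assay. The assays can be ordered in any sequence, with each choice depending on the results so far. The utility wants the plan that best supports its eventual decision.

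Krause and Guestrin (2009) developed dynamic programs for such problems on chains. They also proved that exact optimization is $\mathbf{NP^{PP}}$-hard on polytrees, and they asked what approximation guarantees are possible. Their two results leave out our example. The algorithms need observations that reveal a chain variable exactly, since such an observation cuts the chain in two. The hardness proofs use variables whose domains grow with the input.

It is thus reasonable to hope that noisy observations on a chain with few states admit an approximation scheme. Inference takes linear time, and the evidence on either side of any time step is summarized by a vector of constant dimension, which one could try to round.

In this paper, we show that this hope fails unless $\mathbf{P}=\mathbf{PSPACE}$. The short vector summarizes what has been learned on one side. It does not summarize what could still be learned there, and a planner who moves back and forth along the chain must take this into account. Our contributions are as follows.

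- We exhibit a single homogeneous HMM, with a single binary decision, for which it is **PSPACE**-hard to tell perfect information from exponentially little information. The gap survives an additional budget of $T^{1-\varepsilon}$ (Theorem 3).
- For time-varying HMMs with two states, penalties and local rewards, we show that it is **PSPACE**-hard to decide whether the optimal net value is positive (Theorem 5).
- For time-varying HMMs with four states, integer costs and a single binary decision, we obtain essentially the gap of Theorem 3 (Theorem 6).
- As the common tool, we prove a gap theorem for games against chance whose referee has constant memory (Theorem 2).

## 2. Problem Statement

An HMM of length $T$ consists of a Markov chain $X_1,\dots,X_T$ on a finite state space and emissions $Y_1,\dots,Y_T$ from a finite alphabet. Given the chain, the emissions are independent, and the law of $Y_t$ depends only on $X_t$ and $t$. The model is *homogeneous* if its transition and emission probabilities do not depend on $t$. All parameters are rational.

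The variables $X_t$ cannot be observed. A *conditional plan* $\pi$ repeatedly either stops, or selects an emission it has not seen and learns its value. Each choice may depend on all earlier results, and time steps may be visited in any order. This is the *smoothing* setting. Plans are deterministic unless stated otherwise, since randomization does not improve the optimum.

### 2.1 Optimization Criteria

Each time step has a finite set of decisions $b$ and a utility function $U_t(b,x)$. The reward after observing $Y_{\mathcal A}=y_{\mathcal A}$ is
$$R(y_{\mathcal A})=\sum_{t=1}^T\max_b\ \mathbb E[U_t(b,X_t)\mid Y_{\mathcal A}=y_{\mathcal A}].$$
The *value of information* $\mathrm{VoI}(\pi)$ is the expected reward when $\pi$ stops, minus $R(\emptyset)$.

The simplest case is the *guessing objective*. Here $f$ maps hidden states to $\{-1,1\}$, and $f(X_T)$ is uniform a priori. The only nonzero utility is $U_T(b,x)=b\,f(x)$ for $b\in\{-1,1\}$. Then
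$$\mathrm{VoI}(\pi)=\mathbb E\,\bigl|\mathbb E[f(X_T)\mid\text{observations of }\pi]\bigr|,$$
and the best guess of $f(X_T)$ is correct with probability $(1+\mathrm{VoI}(\pi))/2$.

### 2.2 Budgets and Penalties

We use both cost models of Krause and Guestrin. In the *budget* model, $Y_t$ has a positive integer cost $\beta_t$. We write $\mathrm{OPT}(B)$ for the largest value of information of a plan that never spends more than $B$.

In the *penalty* model, observing $Y_t$ incurs a penalty $C_t>0$ and there is no budget. The *net value* of a plan is its value of information minus its expected total penalty. The empty plan has net value zero.

Both optima can be computed in polynomial space by depth-first search over observation histories.

## 3. Compressing Games onto a Chain

This section develops the tool behind all our results. Proofs of all numbered statements are given in Appendix A.

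### 3.1 Word Games and Block Games

A *word game* of width $w$, a power of two, has $n\ge2$ sites. Let $Q=\{0,\dots,w-1\}$. In each move, the player chooses an unplayed site $i$ and an action $a_i\in Q$, and then sees a fresh uniform outcome $r_i\in Q$. When all sites have been played, a referee reads them from left to right, computing
$$q_0=0,\qquad q_i=\delta_i(q_{i-1},a_i,r_i).$$
The $\delta_i$ are partial functions from $Q^3$ to $Q$, given as tables. The player wins if every step is defined and $q_n=0$. By deleting table entries, we assume that $\delta_1$ is defined only at state $0$ and that $\delta_n$ takes no value other than $0$.

A *block game* has $n\ge2$ blocks $x_1,\dots,x_n$ of $m\ge2$ bits each. Every bit belongs to the player or to chance. In each move, the player chooses an unfinished block, and its first unset bit is set. She chooses its value if it belongs to her. Otherwise it is a fair coin, which she sees. For each $i<n$ we are given a CNF formula $\phi_i(x_i,x_{i+1})$ with $M\ge1$ clauses, which may be repeated or trivial. The player wins if all these formulas hold.

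For both kinds of game, $\mathrm{val}$ denotes the maximum probability of winning.

### 3.2 Reducing the Width

A referee for a block game seems to need $m$ bits of memory. The next lemma shows that $O(\log m)$ bits are enough.

**Lemma 1 (Compression).** *From a block game $G$ with parameters $n,m,M$, one can construct, in time polynomial in these parameters, a word game $W$ with at most $4nmM$ sites such that*
$$\mathrm{val}(G)\le\mathrm{val}(W)\le\mathrm{val}(G)+1/m.$$
*The width of $W$ depends only on $m$ and is at most $(2m)^{34}$.*

The player writes one copy of $x_ix_{i+1}$ for each clause of $\phi_i$, and the referee compares the copies by random fingerprints. The difficulty is that the player controls the order of play, so she could look at the fingerprint's randomness first. We prevent this by making each site quote random tags drawn at the sites that should precede it.

It is essential that the loss $1/m$ does not depend on $n$. We obtain this by analyzing only the *first* dishonest move, which avoids a union bound over the chain.

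A word game of width $w$ is equivalent to a block game with blocks of $3\log_2w$ bits. The lemma can therefore be applied to its own output, and after $O(\log^*m)$ rounds the width is constant.

**Theorem 2 (Hardness of word games of constant width).** *There is a constant $w$ such that, given a word game $W$ of width $w$, it is **PSPACE**-hard to distinguish $\mathrm{val}(W)=1$ from $\mathrm{val}(W)\le1/16$.*

## 4. Theoretical Limits for a Fixed Model

We now state our main result. Its input is only a list of costs and a budget.

**Theorem 3 (Hardness of approximation in a fixed HMM).** *There are a homogeneous HMM and a guessing objective such that the following holds for every fixed $\varepsilon\in(0,1)$. Given costs $\beta\in\{1,2\}^T$ and a budget $B$, it is **PSPACE**-hard to distinguish*
$$\mathrm{OPT}(B)=1\qquad\text{from}\qquad \mathrm{OPT}\bigl(B+T^{1-\varepsilon}\bigr)\le2^{-T^{1-\varepsilon}}.$$
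*The same holds if the emissions of cost 2 are made unavailable.*

A planner cannot influence the hidden chain, so the chain cannot simply run the referee. Instead, the planner's *knowledge* runs it. Each referee state has a hidden random label at each site. An observation lets a planner who knows the label of one state deduce the label of its successor. The target is the label of the accepting state.

In this model the target is always either known or uniformly distributed. Theorem 3 therefore also holds when the objective is the information gain about the target, measured in bits.

Unless $\mathbf P=\mathbf{PSPACE}$, the theorem rules out polynomial-time approximation of $\mathrm{OPT}(B)$ within any additive constant below $1/2$, or within a factor $2^{T^{1-\varepsilon}}$. It also applies to algorithms that choose observations as they go and never write down a plan.

**Corollary 4 (Hardness of executing a useful plan).** *Consider the model of Theorem 3, and fix $c>0$ and $\varepsilon\in(0,1)$. Suppose that a randomized polynomial-time algorithm, whenever $\mathrm{OPT}(B)=1$, spends at most $B+T^{1-\varepsilon}$ and guesses the target with probability at least $1/2+T^{-c}$. Then $\mathbf{PSPACE}=\mathbf{BPP}$.*

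## 5. Theoretical Limits for Models with Few States

The state space in Theorem 3 is constant but enormous. If the parameters may vary over time, as they may in the chain models of Krause and Guestrin, very few states are needed.

We begin with penalties. In this setting an exact observation of a chain variable splits the problem into two independent ones, so dynamic programming over intervals takes polynomial time. With noisy observations, even a binary chain is intractable.

**Theorem 5 (Hardness with two states and penalties).** *Given a time-varying HMM with two hidden states, utilities $U_t$ and penalties $C_t$, it is **PSPACE**-hard to distinguish the following cases:*

1. *some plan has net value at least $1/2$;*
2. *every nonempty plan has net value at most $-1/2$.*

*This holds even if the emission alphabet, decision sets and penalties are bounded by constants, and all numbers are ratios of integers bounded by a polynomial in $T$.*

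The optimum is zero in the second case. Hence no multiplicative approximation of the net value is possible in polynomial time unless $\mathbf P=\mathbf{PSPACE}$.

One more hidden bit lets us replace the local decisions by a single one. A good local decision becomes a saving in expected cost, and the budget amplifies this saving over many repetitions.

**Theorem 6 (Hardness of approximation with four states).** *Fix $\varepsilon\in(0,1)$. Given a time-varying HMM with four hidden states, a guessing objective, costs $\beta\in\{1,\dots,T\}^T$ and a budget $B$, it is **PSPACE**-hard to distinguish*
$$\mathrm{OPT}(B)\ge1-2^{-T^{1-\varepsilon}}\qquad\text{from}\qquad\mathrm{OPT}\bigl(B+T^{1-\varepsilon}\bigr)\le2^{-T^{1-\varepsilon}}.$$
*This holds even if the emission alphabet has constant size and all parameters are ratios of integers at most $T$.*

## 6. Related Work

We discuss earlier results on observation selection and planning, and then the sources of our techniques.

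### 6.1 Value of Information in Graphical Models

The closest work is that of Krause and Guestrin (2009). Besides their result for polytrees, they show that value of information in Naive Bayes models is #**P**-hard to compute and **NP**-hard to approximate within any factor. That reduction uses a class variable with a growing domain, and its gap can be exponentially small relative to the utilities. Conitzer and Sandholm (2003) prove **PSPACE**-hardness of adaptively disambiguating a hidden state, again with a growing number of states. To our knowledge, no constant additive gap was known for HMMs with a bounded number of states.

Radovilsky, Shattah, and Shimony (2006) and Radovilsky and Shimony (2008) give approximation algorithms for selecting a *subset* of noisy measurements in certain chain and tree models. Greedy selection has guarantees under submodularity (Krause & Guestrin, 2005) or adaptive submodularity (Golovin & Krause, 2011). Theorem 3 shows that, for conditional plans under a budget, chain structure and bounded domains cannot replace such assumptions.

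### 6.2 Probabilistic Planning

Finite-horizon partially observable Markov decision processes are **PSPACE**-hard to solve (Papadimitriou & Tsitsiklis, 1987) and to approximate (Lusena, Goldsmith, & Mundhenk, 2001). Grigore and Kiefer (2018) prove hardness results for monitors that may skip emissions. In these results the number of states is part of the input.

Suppose that the observations in our fixed model had to be made from left to right. The planner's state would then be the time, the remaining budget and a belief of constant dimension. Belief grids (cf. Lovejoy, 1991) would give additive error $\eta$ in time polynomial in $T$ and $1/\eta$. The hardness in Theorem 3 thus comes from the freedom to go back.

### 6.3 Interactive Proofs and Formulas of Bounded Width

Our games are games against nature in the sense of Papadimitriou (1985). Condon, Feigenbaum, Lund, and Shor (1997) used probabilistic proof systems to show that stochastic optimization problems are **PSPACE**-hard to approximate, without a bound on width.

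The idea of repeatedly trading width for alternation comes from quantified Boolean formulas (Pan & Vardi, 2006; Atserias & Oliva, 2014). In particular, Atserias and Oliva prove **PSPACE**-completeness at constant pathwidth. Theorem 2 differs in that the opponent is random, the gap is constant, and the order of moves is chosen by the player.

Fingerprints have been used to shorten the messages of distributed interactive proofs by Naor, Parter, and Yogev (2020), and recursively by Gil and Parter (2025). There, too, the order of rounds is prescribed.

The labels in Theorem 3 are a form of Benaloh and Rudich's secret-sharing scheme for graph connectivity (see Beimel, 2011). Theorem 5 uses the classical correspondence between convex functions and decision problems (Savage, 1971).

## 7. Conclusions

We have shown that adaptive selection of noisy observations, in the smoothing setting, is **PSPACE**-hard to approximate in one fixed HMM and in time-varying HMMs with four states. With penalties and local rewards, two states are enough. General approximation guarantees must therefore rest on something other than small treewidth and small domains.

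Our results leave two natural cases open. The first is whether a budget of $(1+\eta)B$, for constant $\eta>0$, allows an efficient plan to approach $\mathrm{OPT}(B)$. The second is whether the gap of Theorem 6 can occur with two or three states.

## Appendix A

We use the following standard fact several times.

**Lemma 7 (Interleaving).** *Consider $k$ finite one-player games against chance, with nonnegative payoffs and optimal expected payoffs $v_1,\dots,v_k$. A player interleaves them and may receive side information. Suppose that, given everything seen so far, each chance move has the law prescribed by its own game. If unfinished games pay zero, the expected product of the payoffs is at most $v_1\cdots v_k$.*

**Proof.** Consider the product of the optimal values of the $k$ current positions. A choice by the player cannot increase it, a chance move preserves it in conditional expectation, and side information leaves it unchanged. At the end it is at least the product of the payoffs. □

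**Proof of Lemma 1.** Let $F$ be the field whose size is the power of two in $[2m^2,4m^2)$. For $y\in\{0,1\}^{2m}$ and $z\in F$, define the fingerprint $h_z(y)=\sum_{s=1}^{2m}y_sz^{s-1}$.

*Sites.* For each $i\le n$, create a list $D_i$ of $m$ *data sites*. For each $i<n$, create a list $P_i$ of $2mM$ *copy sites* and one *challenge site* $Z_i$. Arrange these at most $4nmM$ sites in the order
$$Z_1,D_1,P_1,\ Z_2,D_2,P_2,\ \dots,\ Z_{n-1},D_{n-1},P_{n-1},\ D_n.$$
Within each list, draw an arc from each site to the next. Also draw arcs to $Z_i$ from the last sites of $D_i$, $P_i$ and $D_{i+1}$. Every site has at most three incoming arcs.

An action consists of a bit and, for each incoming arc, an element of $F$ called a *quote*. An outcome consists of a bit and an element of $F$ called the site's *tag*. Surplus bits of actions and outcomes are ignored.

A data site carries its action bit if the corresponding bit of $G$ belongs to the player, and its outcome bit otherwise. Thus $D_i$ spells a string $x_i$. Copy sites carry their action bits, so $P_i$ spells $M$ strings $y_{i,1},\dots,y_{i,M}$ of length $2m$. Let $z_i$ be the tag of $Z_i$.

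*Referee.* The player wins if all of the following hold:

1. for every arc, the quote at its head equals the tag at its tail;
2. $h_{z_i}(y_{i,l})=h_{z_i}(x_ix_{i+1})$ for all $i,l$;
3. $y_{i,l}$ satisfies the $l$-th clause of $\phi_i$ for all $i,l$.

The transition tables depend on the site, so the referee need not store its position. Call index $i$ *open* from $Z_i$ to the end of $D_{i+1}$. At most two indices are open at once. Hence at most seven arcs cross any gap between sites. For each of them the referee stores the quote or the tag, whichever it read first.

For each open $i$, the referee stores five more items: $z_i$, the partial fingerprint of $x_ix_{i+1}$, the fingerprint of $y_{i,1}$, the partial fingerprint of the current copy, and whether the current clause is satisfied so far. It compares each completed copy with the first one. At the end of $D_{i+1}$ it compares the first copy with $x_ix_{i+1}$.

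A failed check is an undefined transition, and the memory is cleared at the end. So width $|F|^{17}\le(2m)^{34}$ suffices, and the tables can be written in polynomial time.

*Lower bound on the value.* The player follows an optimal strategy for $G$ on the data sites. She then fills each $P_i$ in order with true copies, and finally plays the challenge sites. Every tag is known by the time she must quote it. Hence $\mathrm{val}(W)\ge\mathrm{val}(G)$.

*Upper bound on the value.* Fix any strategy. Call a move a *foul* in either of two cases:

- (a) it plays the head of an arc whose tail is unplayed;
- (b) it plays $Z_i$ when $D_i$, $P_i$ and $D_{i+1}$ are complete and $y_{i,l}\ne x_ix_{i+1}$ for some $l$.

Whether a move is a foul is determined before its outcome is drawn. Condition on the history up to and including the action of the first foul.

In case (a), a quote is now fixed and must equal a tag that will be drawn later. This happens with probability $1/|F|$. In case (b), two fixed, distinct polynomials of degree less than $2m$ must agree at the fresh point $z_i$. This happens with probability less than $2m/|F|\le1/m$. Therefore
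$$P(\text{win, and some foul occurs})\le1/m.$$

Suppose the player wins without a foul. Then every list is played in order, and $Z_i$ is played after $D_i$, $P_i$ and $D_{i+1}$ are complete. So all copies are true, and by condition 3 the $x_i$ satisfy every $\phi_i$. The data moves before the first foul, if any, form a legal partial play of $G$ with fair coins. Lemma 7 with $k=1$ now gives
$$P(\text{win, and no foul occurs})\le\mathrm{val}(G).\qquad\square$$

**Proof of Theorem 2.** We use $\mathbf{IP}=\mathbf{PSPACE}$ in the following form (Lund, Fortnow, Karloff, & Nisan, 1992; Shamir, 1992). Every language in **PSPACE** has an interactive proof of polynomial length in which the verifier sends only fresh random bits, and then applies a deterministic polynomial-time test to the transcript. The optimal acceptance probability is $1$ for members and at most $1/32$ for nonmembers.

Given an input, form a block game $G_0$ with two blocks. The first lists the transcript bits in order, followed by bits in which the player writes the gate values of a circuit for the verifier's test. The formula $\phi_1$ states that all gate values are correct and that the output is $1$. The second block is a dummy. Pad both blocks to a length $m_0\ge2^{12}$. The game has polynomial size, and its value is the optimal acceptance probability.

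Next, any word game $W$ of width $w$ can be written as a block game. Block $i$ lists the bits of $a_i$, $r_i$ and $q_i$ in this order, with those of $r_i$ belonging to chance. The formula $\phi_i$ states that $q_{i+1}=\delta_{i+1}(q_i,a_{i+1},r_{i+1})$, and $\phi_1$ also states that $q_1=\delta_1(0,a_1,r_1)$. After padding the blocks to any length $m\ge3\log_2w$, each formula needs at most $4^m$ clauses.

This conversion preserves the value. A player of the block game can follow a strategy for $W$ and fill in the states last. Conversely, a player of $W$ can simulate a block strategy. When that strategy requests the first bit of $r_i$, the action $a_i$ is already complete. She plays it, and releases the bits of $r_i$ as they are requested.

Now let $W_j$ be obtained from $G_j$ by Lemma 1, and let $w_j$ be its width. If $m_j=2^{12}$, stop and set $J=j$. Otherwise let $G_{j+1}$ be the block form of $W_j$, with block length
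$$m_{j+1}=\max\{2^{12},\,3\log_2w_j\}.$$
For $m_j\ge2^{12}$ we have $3\log_2w_j\le102\log_2(2m_j)\le m_j/2$. So the process stops, and the block length at least halves in every round except possibly the last. Consequently
$$\mathrm{val}(G_0)\le\mathrm{val}(W_J)\le\mathrm{val}(G_0)+\sum_{j\le J}\frac1{m_j}\le\mathrm{val}(G_0)+\frac{3}{2^{12}}.$$
This gives the required gap. The width of $W_J$ is an absolute constant.

It remains to bound the size. The first application of Lemma 1 produces polynomially many sites. Application $j\ge1$ multiplies their number by at most $4m_j4^{m_j}\le8^{m_j}$. Since $\sum_{j\ge1}m_j=O(\log m_0)$, the whole construction takes polynomial time. □

From now on, $W$ is a game from Theorem 2 with $n$ sites. We call $\mathrm{val}(W)=1$ the *yes case* and $\mathrm{val}(W)\le1/16$ the *no case*. Constants in $O(\cdot)$ depend only on $w$.

**Proof of Theorem 3.** *The model.* Let $\Delta_0,\dots,\Delta_{K-1}$ be all partial functions from $Q^2$ to $Q$. A hidden state is a triple $(p,\lambda,\lambda')$, with a phase $p\in\{0,\dots,K-1\}$ and labelings $\lambda,\lambda':Q\to\{0,1\}$.

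Initially $p=0$ and $\lambda(0)=0$, and all other labels are independent fair bits. If $p<K-1$, a transition increments $p$. If $p=K-1$, the next state is $(0,\lambda',\lambda'')$ with a fresh uniform labeling $\lambda''$. Thus, during the $i$-th *period* of $K$ steps, the state holds a pair $(\lambda_{i-1},\lambda_i)$.

The emission consists of a fresh uniform $r\in Q$ and the bits
$$\lambda(q)\oplus\lambda'(\Delta_p(q,r))\qquad\text{for all $q$ at which $\Delta_p(q,r)$ is defined.}$$
The target is $f(p,\lambda,\lambda')=(-1)^{\lambda'(0)}$. None of this depends on $W$.

Let $T=KN$, and consider a graph on the vertices $(i,q)$ with $0\le i\le N$ and $q\in Q$. We call $i$ the layer. An observation in period $i$, with phase $p$ and outcome $r$, adds an edge between $(i-1,q)$ and $(i,\Delta_p(q,r))$ for each $q$ at which this is defined.

After any history, the labels are uniform subject to $\lambda_0(0)=0$ and to the observed parities along the edges. If $(N,0)$ is connected to $(0,0)$, the target is determined. Otherwise, flipping all labels in the component of $(N,0)$ shows that the target is uniform. Hence
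$$\mathrm{VoI}(\pi)=P\bigl((0,0)\text{ and }(N,0)\text{ are connected when $\pi$ stops}\bigr).\tag{1}$$

*The instance.* Let $k$ be a polynomially bounded even integer with $k\ge(2Kn)^{1/\varepsilon}$, and set $B=N=kn$. Then $k/2\ge T^{1-\varepsilon}$. Identify the $N$ periods with the sites of $k$ consecutive copies of $W$.

In a period that corresponds to site $j$, give phase $p$ cost $1$ if $\Delta_p=\delta_j(\cdot,a,\cdot)$ for some action $a$. Associate one such action with that phase. Give all other phases cost $2$. We regard the first observation of cost $1$ in a period as a move in the corresponding copy of $W$. Its outcome $r$ is uniform given all earlier observations.

*Yes case.* Play a winning strategy in each copy. This uses $N$ observations of cost $1$. The accepting runs join into a path from $(0,0)$ to $(N,0)$, so $\mathrm{OPT}(B)=1$.

*No case.* Consider a plan with budget $N+k/2$, and suppose that it connects the two vertices. It must observe something in every period. So at least $k/2$ copies are *clean*, meaning that each of their periods has exactly one observation, of cost $1$.

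We claim that every clean copy is won. The connecting path contains a subpath from the first layer of the copy to its last layer that uses only edges of the copy. By our normalization of $\delta_1$ and $\delta_n$, this subpath starts and ends at state $0$.

Within the copy, each vertex has at most one edge to the next layer. Following these edges as far as possible assigns to every vertex a terminal vertex. Both ends of an edge have the same terminal vertex, and hence so do both ends of the subpath. The run from state $0$ in the first layer therefore reaches state $0$ in the last layer, which proves the claim.

By Lemma 7, any fixed set of $k/2$ copies is won with probability at most $16^{-k/2}$. There are at most $2^k$ such sets. By (1),
$$\mathrm{VoI}(\pi)\le2^k16^{-k/2}=2^{-k}\le2^{-T^{1-\varepsilon}}.$$
Forbidding the emissions of cost $2$ affects neither case. □

**Proof of Corollary 4.** All probabilities of the model are dyadic, so we can sample it exactly and run the algorithm on the sample. If the algorithm exceeds its time or spending bound, we stop it and guess at random.

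On the instances of Theorem 3, the success probability is at least $1/2+T^{-c}$ in the yes case and at most $1/2+2^{-T^{1-\varepsilon}}$ in the no case. By increasing $k$, we may assume that these bounds differ by at least $T^{-c}/2$. Polynomially many independent runs then distinguish the cases with bounded error. □

**Proof of Theorem 5.** We first define an idealized problem with independent signals, and then realize it in a binary chain.

*Signals.* For each site $i$ of $W$, create $2w$ *tests*: a *move test* for each action $a_i\in Q$, and a *state test* for each state $q_i\in Q$. To each pair of a test $u$ and an outcome $r\in Q$, assign an exponent $e(u,r)\in\{0,\dots,4w^2-1\}$. We make the exponents distinct across any two consecutive sites, by using half of the range for odd sites and half for even sites.

Let $p_u$ be the uniform distribution on the $2w$ numbers $\pm3^{e(u,r)}$. Test $u$ returns one of these numbers, its *signal*. Let $S_i$ be the sum of the signals observed at site $i$, and put
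$$V_j=S_j+S_{j+1}\qquad(1\le j<n).$$
Then $|V_j|<H$, where $H=3^{4w^2}$. Balanced ternary expansions are unique, so $V_j$ determines which tests were taken at sites $j$ and $j+1$, and their outcomes. In particular, $V_j=0$ exactly when none was taken.

Call an integer *good for $j$* if it encodes exactly one move test and one state test at each of the two sites, and
$$q_{j+1}=\delta_{j+1}(q_j,a_{j+1},r_{j+1}).$$
Here $r_i$ is the outcome of the move test at site $i$. For $j=1$, we also require $q_1=\delta_1(0,a_1,r_1)$. For integers $|v|\le H$, define
$$g_j(v)=\begin{cases}1&\text{if $j=1$ and $v$ is good for $j$,}\\0&\text{if $v=0$, or if $j>1$ and $v$ is good for $j$,}\\-2&\text{otherwise,}\end{cases}\qquad \psi_j(v)=3wv^2+g_j(v).$$

The values $\psi_j(v)$ are nonnegative, and their second differences are at least $6w-6\ge0$. Let $\ell_{j,b}$, for $-H\le b<H$, be the affine function that agrees with $\psi_j$ at $b$ and $b+1$. Then $\max_b\ell_{j,b}$ extends $\psi_j$ to a convex, $O(1)$-Lipschitz function on $\mathbb R$.

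For a test $u$ at site $i$, set $C_u=3w\,d_i\,\mathbb E_{s\sim p_u}[s^2]$, where $d_i\in\{1,2\}$ is the number of sums $V_j$ that contain $S_i$. This is a positive integer of size $O(1)$. When a plan stops, define
$$\Gamma=\sum_j\psi_j(V_j)-\sum_{u\text{ taken}}C_u .$$

*The idealized problem.* Suppose that each signal has law $p_u$ given the history. Since $p_u$ has mean zero, taking $u$ raises the conditional expectation of each affected $V_j^2$ by $\mathbb E_{s\sim p_u}[s^2]$. The penalties cancel these increments, so
$$\mathbb E\,\Gamma=\mathbb E\sum_jg_j(V_j).$$

Consecutive sums $V_j$ share a site. So if no term equals $-2$, then either no test was taken or all $V_j$ are good. Thus $\sum_jg_j(V_j)$ is $0$ if no test was taken, $1$ if all $V_j$ are good, and at most $-1$ otherwise. If all $V_j$ are good, the move tests form a winning play of $W$.

In the yes case, the *honest plan* follows a winning strategy with the move tests and then takes the state tests of the referee's run. It has $\mathbb E\,\Gamma=1$.

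In the no case, condition on the history at which the first test is selected, and regard the first move test at each site as a move of $W$. By Lemma 7, all $V_j$ end up good with probability at most $1/16$. Hence, even with side information,
$$\mathbb E\,\Gamma\le-\tfrac78\,P(\text{some test is taken}).\tag{2}$$

*The model.* Let $\theta=1/(cn^2)$ for a sufficiently large integer constant $c$. Take a Markov chain
$$\sigma_1,\kappa_1,\sigma_2,\kappa_2,\dots,\kappa_{n-1},\sigma_n$$
on $\{-1,1\}$, with a uniform start and transition probabilities $P(y\mid x)=(1+\theta^2xy)/2$. We call the $\kappa_j$ *keys*.

The HMM holds $\sigma_i$ for $2w$ steps, one for each test $u$ of site $i$. At that step it emits $s$ with probability $p_u(s)(1+\theta s\sigma_i)$, and the penalty is $C_u$. The HMM holds $\kappa_j$ for one step, with a constant emission of penalty $1$. The only nonzero utilities are at the keys, where
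$$U_j(b,\kappa)=\ell_{j,b}(\kappa/\theta^3).$$
Since $\ell_{j,b}$ is affine, the reward at key $j$ is $\psi_j(\mathbb E[\kappa_j\mid\text{history}]/\theta^3)$. In particular, $R(\emptyset)=0$.

*Two estimates.* For use in the next proof, we allow the history to contain *probes* as well. A probe of $\kappa_j$ is any observation that is independent of everything else given $\kappa_j$.

First, as long as $\kappa_j$ itself has not been probed,
$$\mathbb E[\kappa_j\mid\text{history}]=\theta^3\bigl(V_j+O(\theta)\bigr).\tag{3}$$
To see this, delete $\kappa_j$. Let $\mu$ and $\mu'$ be the posterior means of $\sigma_j$ and $\sigma_{j+1}$ in the two remaining chains, each given its own evidence. If we also condition on $\kappa_{j-1}$, when it exists, the log-odds of $\sigma_j$ equal
$$\sum_{s\text{ observed at site }j}\log\frac{1+\theta s}{1-\theta s}+O(\theta^2)=2\theta S_j+O(\theta^2).$$
Averaging over $\kappa_{j-1}$ gives $\mu=\theta S_j+O(\theta^2)$, and likewise $\mu'=\theta S_{j+1}+O(\theta^2)$. The posterior of $\kappa_j$ is proportional to $(1+\theta^2\mu\kappa)(1+\theta^2\mu'\kappa)$. Its mean is $\theta^2(\mu+\mu')/(1+\theta^4\mu\mu')$, which proves (3).

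Second, given any history, the law of the signal of an untaken test $u$ has the same support as $p_u$ and is within total variation distance $O(\theta)$ of it. Replace all these laws by $p_u$, keeping the conditional laws of the probes given the history. This yields the idealized problem with side information. There are $O(n)$ tests and $|\Gamma|=O(n)$. So, for every plan,
$$\bigl|\mathbb E_{\text{model}}\,\Gamma-\mathbb E_{\text{ideal}}\,\Gamma\bigr|=O(n^2\theta).\tag{4}$$

*Conclusion.* Constant emissions only add penalties, and a nonempty plan that buys nothing else has net value at most $-1$. So it suffices to consider plans that take only tests. By (3) and (4), such a plan has net value $\mathbb E_{\text{ideal}}\,\Gamma+O(n^2\theta)$. For large $c$, the error is at most $1/8$.

In the yes case, the honest plan has net value at least $7/8$. In the no case, a nonempty plan always takes a test, so by (2) its net value is at most $-3/4$. The bounds on the alphabets and numbers follow from the construction. □

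**Proof of Theorem 6.** By appending a trivial site, assume that $n$ is even.

*One segment.* Start from the model of Theorem 5. Give test $u$ cost $C_u$, and remove the utilities from the objective. Define the polynomially bounded integers
$$\Lambda=\frac{\max_{j,b,\kappa}|U_j(b,\kappa)|}{\theta},\qquad L=\frac{\Lambda^2}{\theta},\qquad c_0=(n-1)(L+\Lambda).$$

Hold each key $\kappa_j$ for $2H+1$ steps, whose emissions are the following probes. For each of the $2H$ decisions $b$, there is a probe of cost $L$. It *fails*, returning a blank, with probability
$$\frac{\Lambda-U_j(b,\kappa_j)}{L},$$
and otherwise *reveals* $\kappa_j$. There is also a *sure probe* of cost $2L$, which always reveals $\kappa_j$. We call this model a *segment*, and let $c_{\max}$ be the total cost of all its emissions.

Call a plan for a segment *complete* if it always reveals every key. We claim that, for large $c$:

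- in the yes case, some complete plan has expected cost at most $c_0-7/8$;
- in the no case, every complete plan has expected cost at least $c_0-1/8$.

For the first claim, run the honest plan. Then, for each $j$, use a probe $b$ with $\ell_{j,b}(V_j)=\psi_j(V_j)$. If it fails, use another probe of cost $L$. If that also fails, use the sure probe. By (3), the conditional expected cost for key $j$ is at most
$$L+\bigl(\Lambda-\psi_j(V_j)+O(\theta)\bigr)+2L\,(2\Lambda/L)^2 .$$
The last term equals $8\theta$. So the expected total cost is at most $c_0-\mathbb E\,\Gamma+O(n\theta)$, and (4) gives the claim.

For the second claim, condition on the history $\mathcal H_j$ just before the first probe of $\kappa_j$. Let $V_j'$ be the value of $V_j$ at that moment. If this probe has cost $L$, then a failure forces a further expense of at least $L$. By (3), the conditional expected cost for key $j$ is then at least
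$$L+\Lambda-\psi_j(V_j')-O(\theta).$$
The same bound holds if the first probe is the sure one, because $L\ge\Lambda$ and $\psi_j(V_j')\ge0$.

At most $4w$ further signals enter $V_j$, and each has conditional mean $O(\theta)$. The final value therefore satisfies $\mathbb E[V_j\mid\mathcal H_j]=V_j'+O(\theta)$. Since $\psi_j$ is convex and Lipschitz,
$$\psi_j(V_j')\le\mathbb E[\psi_j(V_j)\mid\mathcal H_j]+O(\theta).$$
Summing over $j$ and adding the costs of the tests, the expected total cost is at least $c_0-\mathbb E\,\Gamma-O(n\theta)$. The claim follows from (2) and (4).

*The instance.* Concatenate $k$ independent segments, where $k$ is a multiple of $8$. Add to the hidden state the product of all keys so far, and let this coordinate be the target. The result is an HMM with four states and $T=\Theta(kn)$. Each segment has an odd number of keys and a sign-symmetric prior, so the target is uniform a priori. Set $B=k(c_0-1/2)$.

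We use Hoeffding's (1963) lemma: a random variable $Z\in[0,c_{\max}]$ satisfies
$$\mathbb E\,e^{\nu Z}\le\exp\bigl(\nu\,\mathbb EZ+\nu^2c_{\max}^2/8\bigr)\qquad\text{for all real }\nu.$$

*Yes case.* Run the complete plan above on each segment, and stop if the budget would be exceeded. Without this stopping rule, the costs of the segments are independent, with means at most $c_0-7/8$. By Hoeffding's lemma and Markov's inequality, they exceed $B$ in total with probability at most $\exp(-2k(3/8)^2/c_{\max}^2)$. Otherwise the target is determined. So
$$\mathrm{OPT}(B)\ge1-\exp\bigl(-k/(4c_{\max}^2)\bigr).$$

*No case.* Let $\pi$ have budget $B+k/8=k(c_0-3/8)$. After it stops, extend it by applying the sure probe to every unrevealed key. Let $Z^*$ be the total cost of the extended plan.

Put $\nu=1/(2c_{\max}^2)$. View a segment as a game in which the player may stop only when all keys are revealed, and then receives $e^{-\nu\cdot\text{cost}}$. By the second claim and Hoeffding's lemma, this game has value at most $\exp(-\nu(c_0-1/8)+\nu^2c_{\max}^2/8)$. The segments remain independent given any history, so Lemma 7 applies. Markov's inequality gives
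$$P\bigl(Z^*\le k(c_0-1/4)\bigr)\le\exp\Bigl(-\frac{k\nu}8+\frac{k\nu^2c_{\max}^2}8\Bigr)=\exp\Bigl(-\frac{k}{32c_{\max}^2}\Bigr).$$
Outside this event, the extension costs more than $k/8$. Then $\pi$ has left an unrevealed key in more than $k/(8c_{\max})$ segments.

Consider any final history of $\pi$, and a segment with an unrevealed key. Condition also on all other $\sigma_i$ and $\kappa_j$ of that segment. The log-odds of the key receive $O(\theta^2)$ from its two neighbors and $O(\theta)$ from each of at most $2H$ failed probes, since $|U_j|\le\theta\Lambda$. So, for large $c$, the product of the keys in this segment has posterior mean at most $1/2$ in absolute value. The posterior mean of the target is the product of these means over all segments. Therefore
$$\mathrm{VoI}(\pi)\le\exp\bigl(-k/(32c_{\max}^2)\bigr)+2^{-k/(8c_{\max})}.$$

Finally, $c_{\max}$ and all numerators and denominators in the model are bounded by a polynomial in $n$ that does not depend on $k$. Take $k$ to be a sufficiently large polynomial in $n$, depending on $\varepsilon$. Then these integers are at most $T$, we have $k/8\ge T^{1-\varepsilon}$, and the error bounds in both cases are at most $2^{-T^{1-\varepsilon}}$. □
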